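# When Daily Counts Cannot Separate Carryover from Baseline: Cox Equivalence at High Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent demand has two explanations: sales trigger later sales, or an exogenous rate fluctuates. For stationary linear Hawkes processes with continuous nonzero kernels and exact event times, Petrillo (2026) showed that the two explanations give the same law only when the kernel is exponential. We show that high-volume daily counts behave very differently.

First, consider $n$ counts at volume $\nu$ with analytically bounded cumulants, an independent Poisson component, and covariance uniformly above the Poisson level. Their law is within $Cne^{-c\nu}$ in total variation of a Cox (mixed Poisson) law. This covers binned subcritical Hawkes processes whose kernels are mixtures of exponentials, including power laws.

Second, for negative binomial autoregressions the equivalence can be **exact**. For a subcritical kernel at high volume, it is exact at every horizon if and only if the kernel is a renewal sequence. Apart from one boundary case, the number of days needed to detect carryover in this model is therefore bounded, $e^{\Theta(\nu)}$, or infinite, according to explicit conditions on the kernel.

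Both equivalences follow from a dimension-free maximum principle for complex integrals.

## 1 Introduction

A demand planner who sees a surge persist must decide what caused the persistence. If sales generate sales, a promotion has a multiplier. If the surge reflects outside conditions, an induced sale has no later effect.

Contextual Deconvolution (Forouhesh, 2026) takes the exogenous view. It writes daily demand as a smooth baseline plus sparse shocks passed through a causal operator, and it criticizes autoregressive models for confusing these components. Its recovery guarantee assumes smoothness, sparsity and incoherence. This leaves a prior question open: **without restrictions on the baseline, can daily counts distinguish carryover from exogenous variation at all?**

The continuous-time theorem of Petrillo (2026) suggests that they almost always can. We show that at high volume, under regularity conditions, the answer is governed by variances. Once the counts are overdispersed in every direction, any test needs exponentially many observations. For a large family of models, no amount of data suffices.

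**Contributions.**

1. **Exponential Equivalence.** Under Assumption 1, a count vector is exponentially close to a Cox law, with a bound linear in its length (Theorem 1). No decay rate is imposed on the carryover.
2. **Exact Equivalence.** A negative binomial autoregression with causal operator $A$ can be Cox only if $I-A^{-1}$ is entrywise nonnegative. If that matrix also has column sums at most $\varrho<1$, the model is Cox once its deconvolved baseline exceeds a threshold depending only on $\varrho$ (Theorem 2).
3. **Three Detection Regimes.** For subcritical negative binomial autoregressions with a time-invariant kernel, we determine whether the required history is bounded, exponential in the volume, or infinite, except in one boundary case (Theorem 3).

**Scope and positioning.** The exogenous explanation is unrestricted throughout: we do not claim that its rate is smooth or sparse. The results concern counts at a fixed time resolution, and the constants are not optimized.

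## 2 Related Work

### 2.1 True and Apparent Contagion

Feller (1943) stressed that contagion and heterogeneity can produce the same count distribution. Hawkes (1971) found a self-exciting process with the second-order properties of a Cox process.

The closest result is Petrillo (2026). A stationary linear Hawkes process with positive background rate and a continuous, nonnegative, subcritical kernel is Cox exactly when the kernel is exponential or zero. That paper also constructs consistent tests from event times. We study aggregated counts, give lower bounds for all tests, and obtain an infinite-dimensional family of exact equivalences.

Jung and Lee (2026) study spurious cross-excitation in affine prediction. Jin and Huang (2025) identify Hawkes networks under structured latent confounding.

### 2.2 Count Autoregressions in Forecasting

Cox (1981) distinguished observation-driven models from those driven by a latent parameter. Muth (1960) linked the two at the level of linear prediction for exponential smoothing. Negative binomial recursions are standard for count demand (Harvey and Fernandes, 1989; Snyder, Ord and Beaumont, 2012). Theorem 2 addresses when such a recursion is exactly a parameter-driven Poisson model.

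### 2.3 Positivity of Complex Integrals

Saddle-point proofs that large powers have positive coefficients are established in one variable (De Angelis, 2003; Bergweiler and Eremenko, 2015). Scott and Sokal (2014) study multivariate complete monotonicity. We need thresholds that do not grow with dimension.

Our argument draws on maximum principles for complex integrals (Sjöstrand and Wang, 1999), on positive representations of complex weights (Weingarten, 2002), and on the Doeblin–Harris argument for Markov chains.

## 3 Method: Testing Carryover Against an Unrestricted Baseline

### 3.1 Problem Formulation

Let $N=(N_1,\dots,N_n)$ be counts indexed by days or by SKU-days. Its law is **Cox** if there is a nonnegative random vector $\Lambda$ given which the $N_t$ are independent Poisson variables with means $\Lambda_t$. Equivalently,

$$\mathbb E\prod_t(1-s_t)^{N_t}=\mathbb E\,e^{-\langle s,\Lambda\rangle},\qquad s\in[0,1]^n.$$

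Any exogenous baseline plus filtered exogenous shocks, observed through Poisson sampling, has this form. The class is convex. It is also closed under taking marginals and under conditioning on some of the counts.

Let $d(N)$ be the total variation distance from the law of $N$ to the Cox class. By Hahn–Banach separation in $\ell_1$, this is the largest value of power minus size among tests of the Cox hypothesis against $N$.

### 3.2 Causal Carryover Operators

Write $\mathrm{NB}(a,q)$ for the law with generating function $((1-q)/(1-qz))^a$. Let $A$ be a nonnegative lower-triangular matrix with unit diagonal, and let $\alpha_t>0$ and $q_t\in(0,1)$. The negative binomial autoregression is

$$N_t\mid N_1,\dots,N_{t-1}\ \sim\ \mathrm{NB}\Big(\alpha_t+\sum_{s<t}A_{ts}N_s,\ q_t\Big).\tag{1}$$

The operator may depend on a known calendar and may couple SKUs. Define

$$P=I-A^{-1},\qquad \beta=A^{-1}\alpha .$$

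We call $\beta$ the deconvolved baseline.

### 3.3 Why This Is a Positivity Problem

The generating function of $N$ fixes the Laplace transform of any candidate $\Lambda$. The difficulty is to prove that its inverse, an oscillatory integral in $n$ variables, is nonnegative. For model (1) the required statement is the following.

**Proposition 1 (Dimension-free positivity).** *For each $\varrho\in(0,1)$ there is a finite $\beta_0(\varrho)\ge4$ with the following property. Let $n\ge1$ and let*

$$\Phi(Y)=\sum_l\tau_l\prod_{t=1}^nY_t^{p_{lt}}$$

*be a finite sum with $\tau_l,p_{lt}\ge0$ and $\sum_tp_{lt}\le\varrho$ for every $l$. If all $\beta_t\ge\beta_0(\varrho)$, then for every $x\in(0,\infty)^n$,*

$$\frac1{(2\pi i)^n}\int_{(1+i\mathbb R)^n}e^{\langle x,Y\rangle-\Phi(Y)}\prod_tY_t^{-\beta_t}\,dY>0 .$$

Powers are principal. The proof runs a Gibbs sampler for the complex weight. Each one-variable update preserves positivity of the real parts of holomorphic functions, and this prevents the full integral from vanishing (Appendices A and C).

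## 4 Results

### 4.1 Exponential Equivalence

**Assumption 1.** Fix $\gamma,B,r_0>0$. The count vector $N$ and the volume $\nu>0$ satisfy:

- **(A1) Bounded cumulants.** For $\|\zeta\|_\infty<r_0$, $\mathbb E\prod_t(1+\zeta_t)^{N_t}=e^{\nu K(\zeta)}$. Here $K$ is holomorphic, $K(0)=0$, and $|\partial_tK|\le B$ for all $t$.
- **(A2) Poisson component.** $N$ is the sum of two independent count vectors, one with i.i.d. Poisson$(\gamma\nu)$ entries.
- **(A3) Overdispersion.** $\operatorname{Cov}(N)-\operatorname{diag}(\mathbb EN)\succeq\gamma\nu I$.

For a Cox law the matrix in (A3) equals $\operatorname{Cov}(\Lambda)$. Thus (A3) is the strict form of a necessary condition.

**Theorem 1 (Exponential equivalence).** *Under Assumption 1,*

$$d(N)\le Cn\,e^{-c\nu},$$

*where $c,C>0$ depend only on $\gamma,B,r_0$.*

**Corollary 1 (Binned Hawkes processes).** *Consider a stationary linear Hawkes process with background rate $\nu$ and kernel $h\ge0$. Assume $\int h<1$ and $|1-\hat h(\omega)|<1$ for all real $\omega$. Its counts in $n$ consecutive bins of width $\Delta$ satisfy $d(N)\le Cne^{-c\nu}$, with $c,C>0$ depending only on $h$ and $\Delta$. The spectral assumption holds for every nonzero subcritical mixture of decaying exponentials.*

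**Finding 1: Higher-order evidence is exponentially expensive.** Under Assumption 1, a test whose power exceeds its size by a fixed margin needs $\Omega(e^{c\nu})$ counts. This applies to the subcritical power laws $h(t)\propto(1+t)^{-a}$, $a>1$, although Petrillo's theorem shows that they are not Cox in continuous time.

### 4.2 Exact Equivalence

**Theorem 2 (Exact equivalence).** *Let $N$ follow model (1).*

*(a) If $N$ is Cox, then $P\ge0$ and $\beta\ge0$ entrywise.*

*(b) Suppose $P\ge0$, all column sums of $P$ are at most $\varrho\in(0,1)$, and all $\beta_t\ge\beta_0(\varrho)$. Then $N$ is Cox.*

**Finding 2: Entire carryover networks can be reproduced exogenously.** Choose any strictly lower-triangular $P$ and any $\beta$ as in (b), and set $A=(I-P)^{-1}$ and $\alpha=A\beta$. The resulting network has the same law as a model in which no sale affects another. The threshold does not depend on the horizon, the number of SKUs, or the $q_t$.

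### 4.3 Three Detection Regimes

Fix $q\in(0,1)$ and a kernel $g(z)=\sum_{k\ge0}g_kz^k$ with $g_0=1$, $g_k\ge0$ and $1<g(1)<1/q$. The upper bound is subcriticality. In (1), take

$$A_{ts}=g_{t-s},\qquad q_t=q,\qquad \alpha_t=\nu+\bar m\sum_{k\ge t}g_k,\qquad \bar m=\frac{q\nu}{1-qg(1)} .$$

This sets pre-sample demand to its mean, so that $\mathbb EN_t=\bar m$ for all $t$. Define

$$\sum_{k\ge1}p_kz^k=1-\frac1{g(z)},\qquad v_*=\min_{|z|=1}\frac{1-q}{|1-qg(z)|^2}.$$

The kernel is a **renewal sequence** if all $p_k\ge0$. The number $v_*$ is the smallest ratio of the demand spectrum to the Poisson level. The detection time is

$$T_*(\nu)=\inf\{T:\ d(N_1,\dots,N_T)\ge\tfrac12\}.$$

**Theorem 3 (Detection time).** *There are $c,C,\nu_0>0$, depending only on $g$ and $q$, such that for all $\nu\ge\nu_0$:*

*(a) If $v_*<1$, then $T_*(\nu)\le C$.*

*(b) If $v_*>1$ and some $p_k<0$, then $e^{c\nu}\le T_*(\nu)\le e^{C\nu}$.*

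*(c) If all $p_k\ge0$, then $v_*>1$ and $(N_1,\dots,N_T)$ is Cox for every $T$. In particular, $T_*(\nu)=\infty$.*

*The upper bound in (b) holds whenever some $p_k<0$, including when $v_*=1$.*

**Finding 3: Standard kernels lie in the undetectable regime.** By Kaluza (1928), every positive log-convex sequence with $g_0=1$ is a renewal sequence. Case (c) therefore contains geometric decay, mixtures of geometric decays, and $g_k=(1+k)^{-a}$, whenever they are subcritical. A finitely supported kernel is never in case (c), because there $g_{jk}\ge p_k^{\,j}$ for all $j$.

**Finding 4: Equal forecasts leave the promotion multiplier undetermined.** In case (c) the two explanations have identical predictive distributions. In the autoregression, one induced sale produces $(1-q)/(1-qg(1))$ sales in expectation, counting itself. In the Cox model it produces one. The first number is unbounded as $q\uparrow1/g(1)$.

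## 5 Conclusion and Future Work

For counts satisfying Assumption 1, overdispersion implies agreement with an exogenous model up to exponentially small error. For subcritical negative binomial autoregressions at high volume, agreement is exact precisely for renewal kernels. In that regime, attributing persistence requires structural assumptions, such as those of Contextual Deconvolution, or information beyond the counts.

**Limitations.** We give no numerical volume thresholds and make no claim about particular retail datasets. At $v_*=1$, only the upper bound on detection time is proved. Exact equivalence is proved for model (1). For binned continuous-time Hawkes processes we prove the exponential approximation only.

**Future Work.** Two questions remain: whether binned power-law Hawkes processes are exactly Cox at high volume, and whether Theorem 1 extends to exact event times.

## Appendix A: A Maximum Principle for Complex Integrals

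Call a holomorphic function **positive** if its real part is nonnegative. The Herglotz representation gives, for positive $F$ on the unit disc,

$$|F(z)-F(0)|\le\frac{2|z|}{1-|z|}\operatorname{Re}F(0).\tag{2}$$

On the half-plane $\mathbb H=\{\operatorname{Re}z>0\}$ this implies

$$|F(z)-F(z')|\le\frac{|z-z'|\,|z+\overline{z'}|}{\operatorname{Re}z\,\operatorname{Re}z'}\operatorname{Re}F(z').\tag{3}$$

In particular, positive functions grow at most quadratically on $\operatorname{Re}z\ge1$.

Let $w$ be holomorphic on $D^n$, in one of two settings:

- **Disc.** $D$ is a disc and $\Gamma\subset D$ is a compact segment.
- **Half-plane.** $D=\mathbb H$, $\Gamma=1+i\mathbb R$, and $|w(z)|\le\prod_te^{\operatorname{Re}z_t}|z_t|^{-\beta_t}$ with all $\beta_t\ge4$.

Write $I(F)=\int_{\Gamma^n}Fw\,dz$.

**Lemma 1 (Maximum principle).** *Suppose that for each $t$ and each choice of the other coordinates in $D$, we have $\int_\Gamma w\,dz_t\ne0$, and there is $z_t^*\in D$ such that*

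$$\left|\frac{\int_\Gamma F(z_t)w\,dz_t}{\int_\Gamma w\,dz_t}-F(z_t^*)\right|\le\frac12\operatorname{Re}F(z_t^*)\tag{4}$$

*for all positive $F$ on $D$. In the disc setting, assume all $z_t^*$ lie in one compact subset of $D$. In the half-plane setting, assume $\operatorname{Re}z_t^*\ge1$ and $|z_t^*|\le C(1+\max_{s\ne t}|z_s|)^\varrho$ for some $C$ and some $\varrho<1$. Then every bounded holomorphic $F$ on $D^n$ satisfies*

$$|I(F)|\le\|F\|_\infty\,|I(1)| .$$

*Proof.* Constants in this proof may depend on $n$ and $w$.

*Step 1 (an invariant function).* Let $E_tF=\int_\Gamma Fw\,dz_t\big/\int_\Gamma w\,dz_t$ and $E=\frac1n\sum_tE_t$. For positive $F$ these integrals converge locally uniformly in the other coordinates. By (4), each $E_t$ maps positive functions to positive functions.

Applying this to $\|F\|_\infty-e^{i\theta}F$ shows that $\|E_tF\|_\infty\le\|F\|_\infty$. Fubini's theorem gives $I(EF)=I(F)$ for bounded $F$.

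By Montel's theorem, a subsequence of $k^{-1}\sum_{j<k}E^jF$ converges locally uniformly to some $G$. Dominated convergence gives

$$EG=G,\qquad I(G)=I(F),\qquad \|G\|_\infty\le\|F\|_\infty .$$

It suffices to prove that $G$ is constant.

*Step 2 (lower bound on bounded sets).* Suppose not. Then $u=\operatorname{Re}G-\inf\operatorname{Re}G$ is strictly positive, by the minimum principle. From $EG=G$ and (4),

$$u(z)\ge\frac1{2n}\,u(z_1,\dots,z_t^*,\dots,z_n).$$

Apply this successively for $t=1,\dots,n$. If $z$ ranges over a bounded subset of $D^n$, the final point lies in a compact subset of $D^n$. Hence $u$ has a positive lower bound on every bounded set. In the disc setting this contradicts $\inf u=0$.

*Step 3 (no escape to infinity).* In the half-plane setting put $W=\sum_tz_t^{1/2}$, so that $\operatorname{Re}W\ge2^{-1/2}\sum_t|z_t|^{1/2}$. By (4) and the sublinear bound on $z_t^*$,

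$$\operatorname{Re}E_tz_t^{1/2}\le\tfrac32|z_t^*|^{1/2}\le C_1+\frac{\operatorname{Re}W}{2n}.$$

Therefore $\operatorname{Re}EW\le C_1+(1-\frac1{2n})\operatorname{Re}W$, and $\limsup_j\operatorname{Re}E^jW\le2nC_1$ pointwise.

The set $\{\operatorname{Re}W\le4nC_1\}$ is bounded. By Step 2 there is $\delta>0$ with

$$u\ge\delta\Big(1-\frac{\operatorname{Re}W}{4nC_1}\Big)\quad\text{on all of }\mathbb H^n .$$

Apply $E^j$ and let $j\to\infty$. This gives $u\ge\delta/2$ everywhere, again a contradiction. ∎

## Appendix B: Theorem 1, Exponential Equivalence

Constants $c,C$ depend only on $\gamma,B,r_0$. We choose $r>0$ small in terms of these, and then take $\nu$ large. Smaller $\nu$ are covered by enlarging the final constant.

Put $D=\{|\zeta|<2r\}$ and $\|F\|=\sup_{|\zeta|\le r}|F|$. For a sequence $a$ on $\mathbb Z$ with Lipschitz Fourier transform, Cauchy–Schwarz and Parseval give

$$\|a\|_1\le C\big(\|\hat a\|_\infty+\|\hat a'\|_\infty\big).\tag{5}$$

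*Step 1 (separating a Gaussian component).* Write

$$\nu K(\zeta)=\langle m,\zeta\rangle+\tfrac12\zeta^\top(\Sigma+\gamma\nu I)\zeta+V(\zeta),$$

where $V$ collects the terms of degree at least three. Here $m=\mathbb EN$ satisfies $\gamma\nu\le m_t\le B\nu$, and $\Sigma\succeq0$ by (A3).

Apply Cauchy's estimates to $z\mapsto\partial_tK(z\zeta)$. They bound the absolute row sums of the Hessian of $K$ at zero by $B/r_0$, and they bound the remainder. Hence

$$\Sigma\preceq C\nu I,\qquad |\partial_tV|\le C\nu r^2\quad\text{on }D^n.\tag{6}$$

Let $\xi\sim\mathcal N(0,\Sigma)$, $\lambda=m+\xi$, and $b_t(\zeta)=\exp(\lambda_t\zeta+\gamma\nu\zeta^2/2)$. Then

$$e^{\nu K(\zeta)}=\mathbb E_\xi\Big[e^{V(\zeta)}\prod_tb_t(\zeta_t)\Big].$$

*Step 2 (Fourier cutoff).* Let $J$ be the continuous piecewise linear function equal to $1$ on $|\theta|\le r/4$ and to $0$ on $r/2\le|\theta|\le\pi$. Let $\mu$ be the law of $N$, and define a signed measure $\tilde\mu$ by multiplying $\hat\mu$ by $\prod_tJ(\theta_t)$.

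Put $\varepsilon=e^{-c_0\nu r^2}$, where $c_0>0$ is small and depends only on $\gamma$. By (5), the cutoff changes the Poisson$(\gamma\nu)$ law by at most $\varepsilon$ in $\ell_1$. By (A2),

$$\|\mu-\tilde\mu\|_1\le(1+\varepsilon)^n-1.\tag{7}$$

Let $\mathcal P_tF$ be the sequence with Fourier transform $J(\theta)\,(b_tF)(e^{i\theta}-1)$. Then $\tilde\mu=\mathbb E_\xi\big[(\bigotimes_t\mathcal P_t)e^V\big]$.

*Step 3 (one coordinate).* Call $t$ **good** if $|\xi_t|\le\gamma\nu/2$. For good $t$, put $h=r/10$ and $X_t=[\lambda_t-\gamma\nu h,\lambda_t+\gamma\nu h]\subset[\gamma\nu/4,\infty)$. Define

$$\mathcal M_tF=\int_{X_t}\mathrm{Poi}(x)\left[\frac1{2\pi i}\int_{-ir}^{ir}b_t(z)F(z)e^{-xz}\,dz\right]dx,\qquad \mathcal R_t=\mathcal P_t-\mathcal M_t .$$

We claim that $\|\mathcal R_tF\|_1\le\varepsilon\|F\|$. With $\zeta=e^{i\theta}-1$, the Fourier transform of $\mathcal M_tF$ is

$$\frac{e^{\lambda_t\zeta}}{2\pi i}\int_{-ir}^{ir}F(z)\,e^{\gamma\nu z^2/2}\,\frac{e^{\gamma\nu h(\zeta-z)}-e^{-\gamma\nu h(\zeta-z)}}{\zeta-z}\,dz .$$

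Suppose first that $|\zeta|\le h/4$, so that $J(\theta)=1$. Let $\Gamma_\pm$ be the two-segment path from $-ir$ to $ir$ through $\pm h$. Move the contour to $\Gamma_+$, split the fraction, and move the second term to $\Gamma_-$. The residue at $z=\zeta$ contributes exactly $b_t(\zeta)F(\zeta)$. The exponents in the two remaining integrals are

$$\gamma\nu\big[(z\mp h)^2/2-h^2/2\pm h\zeta\big],\qquad z\in\Gamma_\pm ,$$

and their real parts are at most $-\gamma\nu h^2/4$. Also $|e^{\lambda_t\zeta}|\le1$.

If instead $|\zeta|>h/4$, then $\operatorname{Re}\zeta=-|\zeta|^2/2\le-h^2/32$. Thus $|e^{x\zeta}|\le e^{-\gamma\nu h^2/128}$ for $x\in X_t$. The same bound holds for $|b_t(\zeta)|$ on the support of $J$, where $\operatorname{Re}\zeta^2\le0$. The bracket defining $\mathcal M_t$ has modulus at most $r\|F\|$.

In both cases, integration over $X_t$ and differentiation in $\theta$ cost only factors polynomial in $\nu$ and $1/r$. The claim follows from (5).

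For a coordinate that is not good, set $\mathcal R_t=\mathcal P_t$. Then (5) gives $\|\mathcal R_tF\|_1\le C_r(\nu+|\xi_t|)e^{r|\xi_t|}\|F\|$. Using (6), fix $\eta>0$, independent of $r$, with $\eta^2\|\Sigma\|/2\le\eta\gamma\nu/8$, and require $r\le\eta/4$. In all cases $\|\mathcal R_tF\|_1\le\varepsilon_t\|F\|$, where

$$\varepsilon_t=\varepsilon\ \text{ for good }t,\qquad \varepsilon_t=e^{\eta|\xi_t|-\eta\gamma\nu/4}\ \text{ otherwise}.$$

Summing Gaussian moment generating functions over signs gives $\mathbb E\exp(\eta\sum_{t\in S}|\xi_t|)\le(2e^{\eta\gamma\nu/8})^{|S|}$ for every set $S$. Therefore, for small $r$ and large $\nu$,

$$\mathbb E\prod_{t\in S}\varepsilon_t\le\big(\varepsilon+2e^{-\eta\gamma\nu/8}\big)^{|S|}\le(2\varepsilon)^{|S|}.\tag{8}$$

*Step 4 (positivity).* Let $U$ be a set of good coordinates and $S$ its complement. For $x\in\prod_{t\in U}X_t$ and $\zeta_S\in D^S$, put

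$$Z_U(x;\zeta_S)=\frac1{(2\pi i)^{|U|}}\int_{[-ir,ir]^U}e^{V(\zeta)}\prod_{t\in U}b_t(\zeta_t)e^{-x_t\zeta_t}\,d\zeta_U .$$

We check the hypotheses of Lemma 1. In one variable the exponent is

$$Q(z)=\gamma\nu z^2/2-(x_t-\lambda_t)z+\phi(z),\qquad |\phi'|\le C\nu r^2\ \text{ on }D .$$

On $|z|\le r$ we have $|\phi''|\le C\nu r$ and $|\phi'''|\le C\nu$. For small $r$, the map $z\mapsto(x_t-\lambda_t-\phi'(z))/(\gamma\nu)$ is a contraction of $|z|\le r/8$. Its fixed point $z^*$ is a critical point of $Q$, and

$$Q(z)-Q(z^*)=\tfrac12\gamma\nu(z-z^*)^2(1+O(r)),\qquad |z|\le r .$$

On the two-segment path from $-ir$ through $z^*$ to $ir$, the real part is at most $-c\nu|z-z^*|^2$. Rescaling by $\sqrt\nu$ and using the bound on $\phi'''$ gives, uniformly as $\nu\to\infty$,

$$\int_{-ir}^{ir} e^{Q}\,dz=i\,e^{Q(z^*)}\sqrt{2\pi/Q''(z^*)}\,(1+o(1)).$$

By (2) and a disc automorphism, $|F(z)-F(z^*)|\le Cr^{-1}|z-z^*|\operatorname{Re}F(z^*)$ on this path for positive $F$. The left side of (4) is therefore at most $C(r\sqrt\nu)^{-1}\operatorname{Re}F(z^*)$, and Lemma 1 applies.

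Take $F=e^{-V}$ in that lemma. Then $I(F)$ is a product of nonzero one-variable integrals, so $Z_U\ne0$. The same holds with $\tau V$ in place of $V$, for $\tau\in[0,1]$.

At $\zeta_S=0$ these integrals are real, by conjugation symmetry. They are positive when $\tau=0$ and $x=\lambda_U$. By continuity, $Z_U(x;0)>0$.

Taking $F=\partial_sV$ in Lemma 1 gives $|\partial_sZ_U|\le C\nu r^2|Z_U|$ for $s\in S$. Hence

$$|Z_U(x;\zeta_S)|\le e^{C\nu r^3|S|}\,Z_U(x;0).\tag{9}$$

For $U=\emptyset$, this follows directly from (6).

*Step 5 (summing the errors).* Expand $(\bigotimes_t\mathcal P_t)e^V$ by choosing $\mathcal R_t$ on a set $S$ and $\mathcal M_t$ on its complement $U$, which must consist of good coordinates. Let $M_U=\int Z_U(x;0)\,dx$, with $M_\emptyset=1$.

Expand $Z_U$ in its Taylor series in $\zeta_S$. We have $\|\mathcal R_t\zeta^k\|_1\le\varepsilon_tr^k$, and $D$ has radius $2r$. Cauchy's estimates and (9) therefore bound the $\ell_1$ norm of this term by

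$$M_U\prod_{t\in S}\big(2\varepsilon_te^{C\nu r^3}\big).\tag{10}$$

Choose $r$ so small that $\delta=4\varepsilon e^{C\nu r^3}\le4e^{-c_0\nu r^2/2}$. We may assume $n\delta\le1/4$, since otherwise the theorem is trivial.

We claim that $M_U\le2$ for every set $U$ of good coordinates. Apply the same expansion to the coordinates in $U$ alone, with the other variables set to zero. The signed measure being expanded has total mass one. By induction on $|U|$,

$$|1-M_U|\le\sum_{\emptyset\ne S\subset U}\delta^{|S|}M_{U\setminus S}\le2\big((1+\delta)^n-1\big)\le1 .$$

Now average the full expansion over $\xi$. The term $S=\emptyset$, which is present when all coordinates are good, gives a nonnegative mixture $\mu_+$ of product Poisson laws. By (8) and (10), the other terms have total norm at most $2((1+\delta)^n-1)$.

With (7), this gives $\|\mu-\mu_+\|_1\le Cn\delta$. Normalizing $\mu_+$ at most doubles the error and produces a Cox law. ∎

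**Proof of Corollary 1.** The process is a Poisson cluster process with immigrant rate $\nu$ (Hawkes and Oakes, 1974). Its cluster size $L$ is the total progeny of a subcritical Poisson branching process, so $\mathbb E[L(1+r_0)^L]<\infty$ for some $r_0>0$.

Let $L_t(u)$ count the points in bin $t$ of a cluster started at time $u$. Then

$$K(\zeta)=\int_{\mathbb R}\mathbb E\Big[\prod_t(1+\zeta_t)^{L_t(u)}-1\Big]du,\qquad |\partial_tK|\le\Delta\,\mathbb E\big[L(1+r_0)^L\big].\tag{11}$$

This proves (A1). Immigrants without offspring give (A2).

Let $f$ be the step function with value $a_t$ on bin $t$, and let $\bar\lambda=\nu/(1-\int h)$. The spectral formula of Hawkes (1971) gives

$$a^\top\big(\operatorname{Cov}N-\operatorname{diag}\mathbb EN\big)a=\frac{\bar\lambda}{2\pi}\int|\hat f(\omega)|^2\big(|1-\hat h(\omega)|^{-2}-1\big)\,d\omega .$$

The integrand is nonnegative. On $|\omega|\le\pi/\Delta$ the bracket has a positive minimum, and this band carries at least the fraction $4/\pi^2$ of the energy of $f$. This proves (A3).

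Finally, for a mixture of exponentials of mass $\eta\in(0,1)$, the number $1-\hat h(\omega)$ is an average of numbers $((1-\eta)b+i\omega)/(b+i\omega)$ with $b>0$. Each has modulus less than one. ∎

## Appendix C: Theorem 2, Exact Equivalence

### C.1 A uniform one-variable estimate

**Lemma 2.** *Fix $\varrho\in(0,1)$. Let $u_l(Y)=c_lY^{p_l}$ be finitely many monomials with $0\le p_l\le\varrho$ and $|\arg u_l|\le\varrho\pi/2$ on $\mathbb H$. Put*

$$Q(Y)=Y-\beta\log Y-\sum_lu_l(Y),\qquad \Psi(Y)=\beta+\sum_lp_lu_l(Y).$$

*There is $\beta_0(\varrho)\ge4$ such that, for $\beta\ge\beta_0(\varrho)$, the weight $w=e^Q$ has nonzero integral on $1+i\mathbb R$ and satisfies (4). The point $z^*$ is the fixed point of $\Psi$ in $\mathbb H$.*

*Proof.* Constants depend only on $\varrho$, except in Step 3.

*Step 1 (a descent contour).* Put

$$R=\Psi-Y\Psi'=\beta+\sum_lp_l(1-p_l)u_l,\qquad U(|Y|)=\beta+\sum_lp_l|u_l(Y)| .$$

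The sector condition gives

$$\operatorname{Re}\Psi\asymp|\Psi|\asymp\operatorname{Re}R\asymp|R|\asymp U,\qquad |YR'|\le U.\tag{12}$$

For real $y$, the map $\Psi+iy$ sends $\{\operatorname{Re}Y\ge\beta,\ |Y|\le M\}$ into itself when $M$ is large. It therefore has a fixed point $Y_y$, which is unique in $\mathbb H$ by the Schwarz lemma.

At that point $Y(1-\Psi')=R+iy\ne0$, so $Y_y$ is smooth in $y$. Since $Q'=1-\Psi/Y$, we obtain

$$\frac{dY_y}{dy}=\frac{iY_y}{R+iy},\qquad \frac d{dy}Q(Y_y)=-\frac y{R+iy},\tag{13}$$

with $R$ evaluated at $Y_y$.

*Step 2 (bounds along the contour).* Let $\ell=|Y_0|\ge\beta$, so that $U(\ell)\asymp\ell$. The function $U(a)$ is nondecreasing and $U(a)/a^\varrho$ is nonincreasing. Thus

$$|Y_y|\ge\operatorname{Re}Y_y\ge c\,U(|Y_y|)\ge c'\ell\min(1,|Y_y|/\ell)^\varrho .$$

Since $\varrho<1$, it follows that $|Y_y|$, $\operatorname{Re}Y_y$ and $\operatorname{Re}R$ are all at least $c\ell$.

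Likewise, $|Y_y|\le|y|+C\ell\max(1,|Y_y|/\ell)^\varrho$ gives $|Y_y|\le C(\ell+|y|)$. By (12), both $|Y_y|$ and $|R+iy|$ are comparable to $U+|y|$, and hence to $\ell+|y|$. Now (12) and (13) yield

$$\Big|\frac{dY_y}{dy}\Big|\asymp1,\qquad \Big|\frac{dR}{dy}\Big|\le C,\qquad \big|e^{Q(Y_y)-Q(Y_0)}\big|\le\Big(1+\frac{y^2}{\ell^2}\Big)^{-c\ell}.\tag{14}$$

*Step 3 (moving the contour).* Fix the weight and let $|y|\to\infty$. The horizontal segment joining $Y_y$ to $1+i\mathbb R$ has length $O(|y|^\varrho)$. On it, $u_l(Y)=u_l(Y_y)(1+o(1))$. By the sector condition, $\operatorname{Re}u_l(Y)\ge\varrho\operatorname{Re}u_l(Y_y)$ for large $|y|$. Consequently, on the segment,

$$\operatorname{Re}Y\le\operatorname{Re}\Psi(Y_y)\le\beta+\sum_l\operatorname{Re}u_l(Y),\qquad |e^{Q(Y)}|\le e^\beta|Y|^{-\beta}.$$

Positive functions grow at most quadratically there, and $\beta\ge4$. Both integrals in (4) may therefore be taken along $y\mapsto Y_y$.

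*Step 4 (concentration).* Set $y=\sqrt\ell\,v$ and $R_0=R(Y_0)$. By (13) and (14),

$$Q(Y_y)-Q(Y_0)=-\frac{\ell v^2}{2R_0}+O\Big(\frac{|v|^3}{\sqrt\ell}\Big),\qquad \frac{dY_y}{dy}=\frac{iY_0}{R_0}+O\Big(\frac{|v|}{\sqrt\ell}\Big).$$

The last bound in (14) controls the tails uniformly. Hence, uniformly as $\ell\to\infty$,

$$\int e^{Q(Y)-Q(Y_0)}\,dY=\frac{iY_0}{R_0}\sqrt{2\pi R_0}\,(1+o(1)),$$

which has modulus at least $c\sqrt\ell$.

For positive $F$, inequality (3) gives

$$|F(Y_y)-F(Y_0)|\le C\,\frac{|y|}\ell\Big(1+\frac{|y|}\ell\Big)\operatorname{Re}F(Y_0).$$

For large $\ell$, its integral against $(1+y^2/\ell^2)^{-c\ell}\,dy$ is at most $C\operatorname{Re}F(Y_0)$. The left side of (4) is thus at most $C\ell^{-1/2}\operatorname{Re}F(Y_0)$. Since $\ell\ge\beta$, a large enough $\beta_0(\varrho)$ suffices. ∎

### C.2 Proof of Proposition 1

Rescale $Y_t\mapsto Y_t/x_t$ and shift the vertical contours back to real part one. This changes only the coefficients $\tau_l$ and a positive prefactor, so assume $x=(1,\dots,1)$.

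Let $w=e^{\sum_tY_t-\Phi(Y)}\prod_tY_t^{-\beta_t}$. On $\mathbb H^n$, every nonzero monomial of $\Phi$ has argument at most $\varrho\pi/2$ in absolute value. So $\operatorname{Re}\Phi\ge0$, and Lemma 2 applies in each coordinate. The fixed point has real part at least $\beta_t$ and satisfies

$$|Y_t^*|\le\beta_t+\Big(\sum_l\tau_l\Big)\max\Big(1,|Y_t^*|,\max_{s\ne t}|Y_s|\Big)^\varrho .$$

This gives the growth condition of Lemma 1.

For large $M$, the function $F=\exp(\Phi-M\sum_tY_t^\varrho)$ is bounded on $\mathbb H^n$. The integral $I(F)$ is a product of one-variable integrals, each nonzero by Lemma 2. Lemma 1 therefore gives $I(1)\ne0$.

The number $(2\pi i)^{-n}I(1)$ is real and depends continuously on $\tau\ge0$. At $\tau=0$ it equals $\prod_t1/\Gamma(\beta_t)>0$. It never vanishes, so it is always positive. ∎

### C.3 The generating function

**Lemma 3.** *Define, backwards from $t=n$,*

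$$G_t=\prod_{u>t}Y_u^{P_{ut}},\qquad Y_t=\frac{G_t+q_t(s_t-1)}{1-q_t},\qquad L(s)=\prod_tY_t^{-\beta_t}.\tag{15}$$

*Then $Y_t\ge1$ on $[0,\infty)^n$, and $L(s)=\mathbb E\prod_t(1-s_t)^{N_t}$ on $[0,1]^n$.*

*Moreover, for each $\eta>0$ there are $s\le s'$ in $[0,\infty)^n$, depending only on $A$, $q$ and $\eta$, with*

$$\log\frac{L(s')}{L(s)}\ge-\beta_n\log\frac1{1-q_n}-\eta\|\beta\|_1.\tag{16}$$

*Proof.* Integrating out $N_n,\dots,N_1$ in turn gives the generating function $\prod_tB_t^{-\alpha_t}$, where

$$B_t=\frac{1-q_t(1-s_t)\prod_{u>t}B_u^{-A_{ut}}}{1-q_t}.$$

By backward induction, $B_t\ge1$ for all $s\ge0$. Put $\log Y=A^\top\log B$. Then $\log Y-\log B=P^\top\log Y$, which gives (15).

For (16), take $s_n=0$ and $s_n'=1$. This changes $Y_n$ from $1$ to $1/(1-q_n)$. Then choose $s_t=s_t'$, successively for $t=n-1,\dots,1$, so large that $|\log Y_t(s')-\log Y_t(s)|\le\eta$. ∎

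### C.4 Proof of Theorem 2

*(a) Necessity.* If $N$ is Cox, analytic continuation shows that $L$ is the Laplace transform of $\Lambda$ on all of $[0,\infty)^n$. It is therefore nonincreasing, and (16) forces $\beta_n\ge0$. Applying this to each initial segment gives $\beta\ge0$.

Now condition on $(N_1,\dots,N_t)=(0,\dots,0,k)$. The remaining counts are Cox and follow (1) with baseline $\alpha_u+kA_{ut}$. Since $(I-P)A=I$, their deconvolved baseline is a fixed vector plus $k(P_{ut})_{u>t}$. It is nonnegative for every $k$, so $P_{ut}\ge0$.

*(b) Sufficiency.* Suppose $\operatorname{Re}Y_u\ge1$ for all $u>t$. Concavity of $\log\cos$ and the column-sum condition give

$$\operatorname{Re}G_t\ge\prod_{u>t}(\operatorname{Re}Y_u)^{P_{ut}}\ge1 .$$

By induction, (15) extends holomorphically to $\operatorname{Re}s\ge0$, with all $\operatorname{Re}Y_t\ge1$.

On this region, $|L|\le\prod_t(1+(\operatorname{Im}Y_t)^2)^{-2}$. For fixed $\operatorname{Re}s$, the map $\operatorname{Im}s\mapsto\operatorname{Im}Y$ is triangular with constant nonzero Jacobian. So $L$ has uniformly bounded $L^1$ and $L^2$ norms on products of vertical lines. By the Paley–Wiener theorem, $L$ is the Laplace transform of the function

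$$f(x)=\frac1{(2\pi i)^n}\int_{(i\mathbb R)^n}e^{\langle x,s\rangle}L(s)\,ds,$$

which is supported on $[0,\infty)^n$.

Fix $x>0$. Substitute $s_t=1+((1-q_t)Y_t-G_t)/q_t$ in the order $t=1,\dots,n$. At each stage $Y_t$ runs over a vertical line with real part at least one, which we shift to $1+i\mathbb R$. The shifts and changes of integration order are valid because $\operatorname{Re}G_u\ge0$ for all $u$ and the factors $|Y_t|^{-\beta_t}$ are integrable. We obtain

$$f(x)=\frac{\prod_te^{x_t}(1-q_t)/q_t}{(2\pi i)^n}\int_{(1+i\mathbb R)^n}\exp\Big(\sum_t\frac{x_t(1-q_t)}{q_t}Y_t-\sum_t\frac{x_t}{q_t}G_t(Y)\Big)\prod_tY_t^{-\beta_t}\,dY .$$

This is positive by Proposition 1. Since $L(0)=1$, $f$ is a probability density, and its Poisson mixture is the law of $N$. ∎

**Remark (The volume condition is needed).** Take $n=3$, with $P_{21},P_{31}>0$ and $P_{32}=0$. For $s_1>1$, formula (15) gives $\partial_2\partial_3\log Y_1>0$. If all $\beta_t$ equal a small enough $b>0$, then

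$$\frac{\partial_2\partial_3L}{L}=-b\,\partial_2\partial_3\log Y_1+O(b^2)<0 .$$

No Laplace transform has this property.

## Appendix D: Theorem 3, Detection Time

Constants depend only on $g$ and $q$.

### D.1 Cumulants and covariance

The shape parameter of $\mathrm{NB}(\cdot,q)$ is additive, so the model is a branching process. On day $t$, immigrant batches of size $j$ arrive in Poisson numbers with mean $\alpha_tq^j/j$, where $\nu\le\alpha_t\le C\nu$. Each sale has $\mathrm{NB}(g(1)-1,q)$ children in total, with mean less than one.

Cluster sizes therefore have an exponential moment. The calculation (11), with a sum over starting days, proves (A1) uniformly in $T$. Childless batches of size one give (A2).

The innovations $N_t-\mathbb E[N_t\mid\text{past}]$ are uncorrelated and have variance $\bar m/(1-q)$. As a vector they equal $(I-qA)(N-\bar m\mathbf 1)/(1-q)$. Hence

$$\Sigma_T:=\frac{\operatorname{Cov}(N)}{\bar m}=(1-q)(I-qA)^{-1}(I-qA)^{-\top}\succeq v_*I .$$

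If $v_*>1$, then (A3) holds, and Theorem 1 gives the lower bound in (b).

### D.2 Bounded detection time

Suppose $v_*<1$, and choose $\eta>0$ with $v_*<1-2\eta$. By Plancherel's theorem, some finitely supported sequence has its squared norm multiplied by more than $(1-q)/(1-2\eta)$ under convolution with $1-qg$. Taking widely separated translates shows that, for any $k$, some $\Sigma_T$ has $k$ eigenvalues at most $1-2\eta$.

Let $\Pi$ project onto the corresponding eigenvectors, and consider the event

$$\mathcal E=\Big\{\|\Pi(N-\bar m\mathbf 1)\|^2\le(1-\eta)k\bar m,\quad\max_t|N_t-\bar m|\le\bar m^{2/3}\Big\}.$$

Fix $k$ and $T$ and let $\nu\to\infty$. By (A1), $(N-\bar m\mathbf 1)/\sqrt{\bar m}$ converges in law to $\mathcal N(0,\Sigma_T)$. The limiting probability of $\mathcal E$ is at least $\Pr\big(\chi^2_k\le\frac{1-\eta}{1-2\eta}k\big)$.

Next take product Poisson laws with arbitrary means $\Lambda$ depending on $\nu$, and pass to a subsequence. If some $\Lambda_t/\bar m$ stays away from one, the probability of $\mathcal E$ tends to zero. Otherwise $(N-\Lambda)/\sqrt{\bar m}$ is asymptotically standard normal, uniformly over convex sets. A shift can only reduce the Gaussian probability of a centered ball, so the upper limit is at most $\Pr(\chi_k^2\le(1-\eta)k)$.

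This bound is uniform in $\Lambda$, so it holds for all Cox laws. For large $k$ the two probabilities differ by more than $1/2$, which proves (a).

### D.3 Exponential upper bound

Suppose $p_M<0$. Divide time into blocks of $M+1$ days. Given the past, each block follows (1) with an updated baseline. Its entries are at least $\nu$ and have expectation $O(\nu)$.

Call a block **calm** if these entries are all at most $C_1\nu$. By Markov's inequality, we can choose $C_1$ so that each block is calm with probability at least $0.99$.

*Step 1 (a calm block is separated from the Cox class).* Condition further on its first count being $k=\lceil C_2\nu\rceil$. This has conditional probability at least $(1-q)^{C_1\nu}q^k\ge e^{-C\nu}$.

As in the proof of Theorem 2(a), this adds $k(p_1,\dots,p_M)$ to the deconvolved baseline of the remaining $M$ days. For large $C_2$ we get $\beta_M\le-\nu$ and $\|\beta\|_1\le C\nu$. By (16), there are fixed points $s\le s'$ with

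$$L(s')-L(s)\ge e^{-C\nu}.\tag{17}$$

Suppose a Cox law with Laplace transform $L_0$ is within distance $\epsilon$ of the law of these $M$ counts. For $a\in\{s,s'\}$, consider $z\mapsto L(za)-L_0(za)$ on a fixed thin rectangle $\{0<\operatorname{Re}z<2,\ |\operatorname{Im}z|<c\}$.

This function is holomorphic and bounded by $e^{C\nu}$ on the rectangle. It is bounded by $2\epsilon$ on a fixed small disc where all $|1-za_t|\le1$. The two-constants theorem bounds its value at $z=1$ by $(2\epsilon)^\kappa e^{C\nu}$, for a fixed $\kappa>0$.

Since $L_0(s')\le L_0(s)$, inequality (17) forces $\epsilon\ge e^{-C\nu}$, with a larger $C$. Conditioning on the first count preserves the Cox property and increases distances by a factor of at most $2e^{C\nu}$. The conditional law of a calm block is therefore at distance at least $\epsilon_0=e^{-C_3\nu}$ from the Cox class.

*Step 2 (accumulating evidence).* By Section 3.1, each calm past admits a statistic of the next block, with values in $[-1,1]$, that has two properties. Its conditional mean is at least $\epsilon_0$ under the model, and its mean is at most zero under every product Poisson law. Use the zero statistic for other pasts.

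Sum these statistics over $b$ blocks, and reject the Cox hypothesis if the sum exceeds $b\epsilon_0/4$.

Under a Cox law, given $\Lambda$, the sum is at most a mean-zero martingale with variance at most $b$. The size is therefore at most $16/(b\epsilon_0^2)$.

Under the model, at least half of the blocks are calm with probability at least $0.98$. On that event the conditional means sum to at least $b\epsilon_0/2$. The power is thus at least $0.98-16/(b\epsilon_0^2)$.

Taking $b=\lceil100/\epsilon_0^2\rceil$ gives $T_*(\nu)\le e^{C\nu}$.

### D.4 Infinite detection time

Suppose all $p_k\ge0$. Summing the renewal equation $g_k=\sum_{j=1}^kp_jg_{k-j}$ gives $\varrho:=\sum_kp_k=1-1/g(1)<1-q$.

On the unit circle, $|1-1/g|^2\le\varrho^2<1-q$. This rearranges to $|1-qg|^2<1-q$, so $v_*>1$.

Finally, $\alpha=(\bar m/q)\mathbf 1-\bar mA\mathbf 1$. Therefore

$$\beta_t=\frac{\bar m}q\Big(1-\sum_{k<t}p_k\Big)-\bar m\ \ge\ \frac{\bar m}{qg(1)}-\bar m=\frac\nu{g(1)} .$$

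Once $\nu\ge g(1)\,\beta_0(\varrho)$, Theorem 2(b) applies at every horizon. This proves (c). ∎
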